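# A SHORT CONVERGENCE PROOF FOR THE GLOBAL BARZILAI AND BORWEIN METHOD ON A COMPACT LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raydan's convergence theorem for the Barzilai and Borwein gradient method with a nonmonotone line search is given a short, self-contained proof. The objective function is assumed to be continuously differentiable near its initial level set, and this set is assumed to be compact. Unless the method stops at a stationary point, the gradients tend to zero, no limit point is a local maximizer, and the iterates converge whenever the level set contains finitely many stationary points. Earlier proofs follow the indices at which the reference values of the line search are attained and pass limits from these indices to their neighbors by induction. Here that construction is replaced by a single limit of a block of consecutive iterates. The proof also avoids a lower bound on the steplengths that is used in the original paper and can fail after backtracking.

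**Key words.** unconstrained optimization, Barzilai and Borwein method, nonmonotone line search, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in R^n} f(x) \tag{1}$$

and with the gradient iteration

$$x_{k+1}=x_k-\lambda_k g_k. \tag{2}$$

Here $f:R^n\to R$ has gradient $g$, we write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. Barzilai and Borwein [2] proposed the steplength $\lambda_k=1/\alpha_k$, with

$$\alpha_k=\frac{(x_k-x_{k-1})^t(g_k-g_{k-1})}{\|x_k-x_{k-1}\|^2}. \tag{3}$$

To treat nonquadratic functions, Raydan [14] combined this choice with the line search of Grippo, Lampariello, and Lucidi [8], which compares a trial value of $f$ with the largest of the last $M+1$ values. His global convergence result [14, Theorem 2.1] is proved by referring to [8] for the main steps.

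The difficulty is that the line search forces progress only once in every $M+1$ iterations, whereas the theorem concerns all the iterates. Grippo, Lampariello, and Lucidi overcome it by an induction that runs backward from the indices at which the largest values are attained. That argument has become standard. It is used by Birgin, Martínez, and Raydan [4], by Kanzow and Mehlitz [10], and very recently by Liu, Mordukhovich, and Shen [12, Lemma 3.7]. A second approach proves stationarity along a special subsequence and then carries it forward. See Dai [6] and Azmi and Bernreuther [1] for Lipschitz continuous gradients, and Birgin, Martínez, and Raydan [5] for continuous gradients. Grapiglia and Sachs [7] give a short general analysis of nonmonotone rules. For the present rule, however, they assume a Lipschitz continuous gradient, take the convergence of $\{f_k\}$ from earlier work, and obtain only $\liminf\|g_k\|=0$.

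Our purpose is to prove all three assertions of Raydan's theorem without either construction. We let $M+1$ consecutive iterates converge simultaneously along a subsequence. If one of the limits, other than the first, carries the largest value of $f$, then it coincides with its predecessor. Hence the first limit carries the largest value. This shows that $\{f_k\}$ converges, and the method can then be analyzed much like a monotone one.

Section 2 contains the algorithm, the theorem, and the complete proof. Section 3 compares the proof with the earlier ones and identifies the ideas that are borrowed. Section 4 closes with some comments on the scope of the argument.

## 2. Globalization strategy.

The reference value at iteration $k$ is

$$F_k=\max_{0\le j\le \min(k,M)} f_{k-j},$$

and a trial steplength $\lambda$ is acceptable when

$$f(x_k-\lambda g_k)\le F_k-\gamma\lambda\|g_k\|^2. \tag{4}$$

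In this notation the method of [14] reads as follows.

**GLOBAL BARZILAI AND BORWEIN (GBB) ALGORITHM.**

The data are $x_0$, $\alpha_0$, an integer $M\ge0$, and constants $\gamma,\epsilon\in(0,1)$, $\delta>0$, and $0<\sigma_1<\sigma_2<1$. Start with $k=0$.

*Step 1:* Terminate if $g_k=0$.

*Step 2:* If $\alpha_k\notin(\epsilon,1/\epsilon)$, replace $\alpha_k$ by $\delta$.

*Step 3:* Take $\lambda=1/\alpha_k$ as the first trial.

*Step 4:* If (4) holds, put $\lambda_k=\lambda$, define $x_{k+1}$ by (2), and pass to Step 6.

*Step 5:* Multiply $\lambda$ by any factor in $[\sigma_1,\sigma_2]$ and return to Step 4.

*Step 6:* Increase $k$ by one, compute $\alpha_k$ from (3), and return to Step 1.

*Remarks.* (1) The hypothesis in [14] is that $\Omega_0=\{x:f(x)\le f(x_0)\}$ is bounded and that $f$ is continuously differentiable in a neighborhood $N$ of $\Omega_0$. We understand $N$ to be a neighborhood of the closure of $\Omega_0$, so that $\Omega_0$ is compact. This is automatic if $f$ is continuous, or merely lower semicontinuous, on $R^n$. Some such convention is implicit in [14], since the theorem is false without it: if $f(x)=x$ for $x>0$, $f(x)=2$ for $x\le0$, and $x_0=1$, then $\Omega_0=(0,1]$ and $g_k=1$ for every $k$.

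(2) Put $a=\max(1/\epsilon,1/\delta)$ and $b=\min(\epsilon,1/\delta)$. The first trial lies in $[b,a]$. Hence $\lambda_k\le a$, and if $\lambda_k<b$, then a trial $t_k\le\lambda_k/\sigma_1$ was rejected at iteration $k$.

(3) An accepted step gives $f_{k+1}<F_k$, and so $F_{k+1}\le\max(F_k,f_{k+1})=F_k$. In particular $f_k\le F_k\le f_0$, so every iterate belongs to $\Omega_0$.

(4) Each line search is finite. Indeed, $f(x_k-\lambda g_k)=f_k-\lambda\|g_k\|^2+o(\lambda)$, where $g_k\neq0$ and $f_k\le F_k$. Since $\gamma<1$, condition (4) holds for all small $\lambda>0$.

**THEOREM 2.1** (Raydan [14]). *Let $\Omega_0$ be bounded, and let $f$ be continuously differentiable in a neighborhood $N$ of $\Omega_0$, in the sense of Remark 1. If the GBB algorithm does not stop at a point where $g$ vanishes, then its iterates have these properties:*

(i) $\|g_k\|\to0$;

(ii) *$f$ does not have a local maximum at any limit point of $\{x_k\}$;*

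(iii) *$\{x_k\}$ converges, provided that $\Omega_0$ contains only finitely many stationary points of $f$.*

*Proof.* By Remark 3, the iterates stay in the compact set $\Omega_0$, and $\{F_k\}$ is nonincreasing with a finite limit $F_\star$. From (2), (4), and $\lambda_k\le a$ we have

$$\frac{\gamma}{a}\|x_{k+1}-x_k\|^2\le\gamma\lambda_k\|g_k\|^2\le F_k-f_{k+1}. \tag{5}$$

Let $z_0$ be any limit point of $\{x_k\}$. Choose a subsequence along which $(x_k,\dots,x_{k+M})$ converges to some $(z_0,\dots,z_M)$. Passing to the limit in the definition of $F_{k+M}$, and in (5) at the index $k+j-1$, we obtain

$$\max_{0\le j\le M}f(z_j)=F_\star,\qquad \frac{\gamma}{a}\|z_j-z_{j-1}\|^2\le F_\star-f(z_j)\quad(1\le j\le M). \tag{6}$$

Let $j$ be the first index with $f(z_j)=F_\star$. If $j\ge1$, then (6) gives $z_{j-1}=z_j$, so $j$ is not the first. Hence $f(z_0)=F_\star$.

Thus $f=F_\star$ at every limit point, and by compactness $f_k\to F_\star$. Now (5) yields

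$$\lambda_k\|g_k\|^2\to0\qquad\text{and}\qquad\|x_{k+1}-x_k\|\to0. \tag{7}$$

To prove (i), it suffices by compactness to show that every limit point is stationary. Suppose that $x_k\to z$ along a subsequence and that $g(z)\ne0$. Along this subsequence $\lambda_k\to0$ by (7), so for large $k$ Remark 2 provides rejected trials $t_k\to0$. Since $F_k\ge f_k$, they satisfy

$$f(x_k-t_kg_k)-f_k>-\gamma t_k\|g_k\|^2.$$

For large $k$, the segment from $x_k$ to $x_k-t_kg_k$ lies in a ball about $z$ contained in $N$. The mean value theorem gives a point $\xi_k$ on it with $g(\xi_k)^tg_k<\gamma\|g_k\|^2$. Since $\xi_k\to z$, we obtain $\|g(z)\|^2\le\gamma\|g(z)\|^2$, which contradicts $\gamma<1$.

To prove (ii), let $x_k\to z$ along a subsequence. By Remark 3, the values $f_{k+1},\dots,f_{k+M+1}$ are all smaller than $F_k$, so

$$F_k>F_{k+M+1}\ge F_\star=f(z).$$

The value $F_k$ is attained at one of $x_{k-M},\dots,x_k$, and by (7) all these points tend to $z$ along the subsequence. Hence $f$ exceeds $f(z)$ somewhere in every neighborhood of $z$.

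To prove (iii), observe that the limit points are now finite in number, by (i). Choose $r>0$ so that distinct limit points are at least $3r$ apart. For all large $k$, the iterate $x_k$ is at distance less than $r$ from a limit point, by compactness, and $\|x_{k+1}-x_k\|<r$, by (7). That limit point is therefore the same for $x_k$ and $x_{k+1}$. So the bounded sequence $\{x_k\}$ has only one limit point, and it converges. □

The rejected trials in the proof of (i) have no counterpart in [14], where (i) is deduced from the inequality $\lambda_k\ge b$. That inequality holds for the first trial but can fail for the accepted one. For example, if $f(x)=Lx^2/2$ with $L>0$ and $x_0\ne0$, then (4) forces $\lambda_0\le2(1-\gamma)/L$, which is less than $b$ for large $L$. A complete proof must therefore take Step 5 into account.

## 3. Comparison with earlier proofs.

The simplification lies in the passage from (5) to (7), which is where the nonmonotonicity has to be overcome. We describe the two arguments that it replaces.

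The backward argument of [8] selects indices $\ell(k)\in[k-M,k]$ with $f_{\ell(k)}=F_k$. It proves by induction on $j$ the two statements

$$\|x_{\ell(k)-j+1}-x_{\ell(k)-j}\|\to0,\qquad f_{\ell(k)-j}\to F_\star.$$

Each round applies the line search inequality at a shifted index and then transfers a limit of function values by uniform continuity. An arbitrary iterate is finally joined to a later maximizing iterate by a sum of steps whose length varies with $k$. The recent version in [12, Lemmas 3.1, 3.2, and 3.7], written for nonsmooth functions, has the same structure. At the end of this process one has (7), and assertions (i)–(iii) remain to be derived.

The forward argument [5], [6] divides the iterations into blocks, selects a maximizing index in each block, and proves a decrease inequality between successive block maxima. This gives stationarity along the predecessors of the selected indices. A further argument shows that stationarity passes from one index to the next, and it is repeated until the gaps are covered. With a Lipschitz constant $L$ for $g$, the last part amounts to iterating $\|g_{k+1}\|\le(1+aL)\|g_k\|$, but Theorem 2.1 provides no such constant.

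The proof in section 2 needs no sequence of maximizing indices, no decrease estimate between blocks, no induction on limit statements, and no uniform or Lipschitz continuity. The reason is that the maximizing index is chosen after the limit has been taken. The error terms have then disappeared, and (6) is an exact statement about $M+1$ fixed points. It is settled by comparing one of these points with its predecessor.

The individual ingredients have precedents. The monotonicity of $F_k$, and the observation that a nearly maximal value must be reached by a short step, come from [8]. The exact form of that observation appears in [12, Lemma 3.8], where it is applied to the iterates themselves in the special case that $F_k$ reaches its limit in finitely many steps. Passing to a limit set on which a monotone quantity is constant is the idea of LaSalle's invariance principle [11], and Haddock and Terjéki [9] developed it for maxima over a delay interval. The mean value argument in (i) is the usual one for the Armijo rule [3, section 1.2], the argument for (ii) is essentially that of [8], and the argument for (iii) goes back to Ostrowski [13]. What we have not found in the literature is the use of the limiting block (6) to remove the induction from the analysis of this line search.

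## 4. Concluding remarks.

Formula (3) plays no part in the proof. Theorem 2.1 therefore holds for any rule that selects the first trial in a fixed interval $[b,a]\subset(0,\infty)$. This includes the implementation tested in [14], in which $\delta$ depends on $k$ and stays in $[1,10^5]$.

The argument based on (6) does not involve gradients. It applies unchanged to any sequence that lies in a compact set on which $f$ is continuous and that satisfies

$$f_{k+1}+c\|x_{k+1}-x_k\|^2\le F_k$$

for a fixed $c>0$ and all $k$. For every such sequence it shows that $\{f_k\}$ converges and that $x_{k+1}-x_k\to0$. Under these assumptions it can replace the backward induction for projected and proximal gradient methods as well. The argument is qualitative and gives no rate of convergence.
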